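# A Sharp Bias Bound for Wasserstein Synthetic Controls under Scaled Isometry

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu (2026) justifies mixture-based distributional synthetic controls by assuming that the map from latent to outcome distributions multiplies all Wasserstein-1 distances by a constant. We determine how much this assumption delivers at the population level. The latent factors range over a closed convex set with nonempty interior in $\mathbb R^r$, $r\ge2$, the outcomes lie in $\mathbb R^d$, and both spaces carry arbitrary norms. We prove that $d\ge r$ and that every such map, surjective or not, is a polynomial of degree at most $k=\lfloor d/r\rfloor$. Consequently, a synthetic control with perfect pre-treatment fit has counterfactual error at most $1-1/k$ times the weighted average error of its individual donors. Both the degree and the constant are sharp for $\ell_1$ norms. Exact recovery therefore holds for every outcome norm if and only if $d<2r$. For strictly convex outcome norms it holds in every dimension.

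## 1 Introduction

The Synthetic Control Method of Abadie and Gardeazabal (2003) and Abadie et al. (2010) rests on a transfer principle: weights that reproduce the treated unit before an intervention should reproduce its untreated outcome afterwards. Gunsilius (2023) extended the method to distributions by averaging quantile functions. Liu (2026) instead fits a mixture of donor distributions in the Wasserstein-1 distance, which accommodates multimodal and multivariate outcomes.

Liu's transfer principle is geometric. Each unit has a fixed latent distribution. In each period a common map turns latent distributions into outcome distributions, and it preserves distances up to scale. The proof of counterfactual recovery then uses a second property, that the map commutes with mixtures (Liu, 2026, Appendix A.1, Step 1). This is immediate if the map is taken to be a push-forward. The stated assumptions, however, allow any map between spaces of measures. We ask what scaled isometry implies by itself.

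An example shows what is at stake. Let the outcome list the characteristics of the $k$ members of a household, and let the distance between two households be the sum of the distances between corresponding members. Households may form by perfect sorting or by random matching. Both mechanisms are scaled isometries, but only the first commutes with mixtures. Random matching in a mixed population creates household types that appear in no donor.

Our main theorem shows that, with at least two latent factors, this example is extremal. Every scaled isometry generates its outcome from at most $\lfloor d/r\rfloor$ independent draws of the latent vector, where $d$ counts outcomes and $r$ counts factors. No smoothness, linearity or surjectivity is assumed. It follows that the worst-case relative bias of a perfectly fitting synthetic control, over all outcome norms, is exactly

$$1-\frac{1}{\lfloor d/r\rfloor}.$$

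For $r\ge2$ the result both strengthens and limits Liu's recovery theorem. Its unobservable latent convexity condition is redundant. Its commutation step follows from scaled isometry when the outcome norm is strictly convex or $d<2r$. With $\ell_1$ norms and $d\ge2r$, its stated hypotheses do not identify the counterfactual.

Section 2 reviews earlier work, and Section 3 sets out the model. Section 4 states the structural results and the upper bound. Section 5 gives the matching examples, and Section 6 concludes. Proofs are in the Appendices.

## 2 Literature Review

Scaled isometries enter distributional synthetic controls in Gunsilius (2023), for the quadratic Wasserstein distance. A Wasserstein barycenter is defined through distances, so the link with isometries is direct. A mixture is defined through the linear structure of measures. Liu's combination of mixtures with $W_1$ therefore raises a question of Mazur–Ulam type: does preserving the metric force preservation of the linear structure?

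Most related work concerns *surjective* isometries. Kloeckner (2010) described those of $W_2$ over Euclidean spaces. Gehér, Titkos and Virosztek (2022) treated Hilbert spaces and all exponents. In particular, they showed that surjective isometries of $W_1$ over Euclidean space are push-forwards. Balogh et al. (2024, 2025) treat the plane with the maximum norm and spaces with smooth norms. Lenze (2026) treats $W_2$ over Riemannian manifolds, and the preprint arXiv:2612.35447 treats geodesic spaces for $1<p<\infty$.

Without surjectivity, Gehér, Titkos and Virosztek (2019, 2020) classified the isometric self-embeddings over discrete spaces, over an interval, and, for $p>1$ with $p\ne2$, over the line. Their flip of $W_1([0,1])$ does not preserve mixtures. For scalar outcomes, Naor and Schechtman (2007) prove more than our inequality $d\ge r$: the planar $W_1$ space has no bi-Lipschitz embedding into $L_1$. We know of no earlier polynomial representation of Wasserstein isometries, or of a sharp bound on their failure to preserve mixtures.

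Two ingredients have antecedents. Lemma 2 is an analogue of Figiel's (1968) theorem on left inverses of isometric embeddings of Banach spaces. That theorem does not apply here, because our domain is not a vector space. Lemma 5 resembles the constancy of stretch factors along cycles that Cúth, Doucha and Titkos (2024) prove for surjective linear isometries of Lipschitz-free spaces. Their argument uses pairs of points with no point between them, and convex sets have no such pairs. The tensorization of $W_1$ behind the household example is classical.

## 3 The Econometric Framework

### 3.1 Setup and Notation

The latent space $\mathcal Z\subset\mathbb R^r$ is closed and convex, with nonempty interior $\Omega$. Outcomes lie in $\mathbb R^d$. Each space carries an arbitrary norm, and we write both as $|\cdot|$. We write $\mathcal P_1$ for probability measures with finite first moment.

A *critic* is a 1-Lipschitz function. For a signed measure $D$ with total mass zero and finite first moment, let

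$$\|D\|=\sup_{F\text{ critic}}\int F\,dD,\qquad\text{so that}\qquad W_1(P,Q)=\|P-Q\|.$$

A critic attaining the supremum is *optimal for* $D$.

We use the following standard facts (Villani, 2009, Chapters 1 and 4–6).

- Optimal couplings and optimal critics exist.
- If $F$ is optimal for $D$, then $F(x)-F(y)=|x-y|$ on the support of every optimal coupling of $D^+$ and $D^-$.
- Couplings that share a marginal can be glued, conditionally independently given that marginal.
- $(\mathcal P_1,W_1)$ is complete, and finitely supported measures are dense in it.

A map $\mathcal T:\mathcal P_1(\mathcal Z)\to\mathcal P_1(\mathbb R^d)$ is a *scaled isometry* with factor $\kappa>0$ if

$$W_1(\mathcal T\mu,\mathcal T\nu)=\kappa\,W_1(\mu,\nu)\qquad\text{for all }\mu,\nu.$$

### 3.2 Structural Identification

Unit 1 is treated after period $T_0$, and units $2,\dots,J+1$ are donors. Let $P^N_{it}$ be the untreated outcome law. It equals the observed law $P_{it}$ for donors, and for unit 1 when $t\le T_0$. For $\lambda$ in the simplex, the synthetic control is $P_{\lambda,t}=\sum_j\lambda_jP_{jt}$. The following are Liu's first two assumptions.

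**Assumption 1 (Latent Factor Generation).** There are $\mu_i\in\mathcal P_1(\mathcal Z)$ and maps $\mathcal T_t$ with $P^N_{it}=\mathcal T_t\mu_i$.

**Assumption 2 (Scaled Isometry).** Each $\mathcal T_t$ is a scaled isometry, with factor $\kappa_t$.

Liu's recovery theorem adds *observable matching*, $P_{\lambda,t}=P_{1t}$ for $t\le T_0$, and *latent convexity*, $\mu_1=\sum_j\lambda_j\mu_j$. It concludes that $P_{\lambda,t}=P^N_{1t}$ for $t>T_0$.

We compare the error of the synthetic control with the average error of a single donor:

$$\mathcal E_t=W_1(P_{\lambda,t},P^N_{1t}),\qquad \mathcal S_t=\sum_j\lambda_jW_1(P_{jt},P^N_{1t}).$$

Convexity gives $\mathcal E_t\le\mathcal S_t$ without any assumptions. The *relative bias* $\mathcal E_t/\mathcal S_t$ is zero under exact recovery and one when combining donors gains nothing.

## 4 Mathematical Properties

### 4.1 The Structure of Scaled Isometries

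**Theorem 1 (Bounded Degree).** *Let $r\ge2$, and let $\mathcal T$ be a scaled isometry with factor $\kappa$. Then $d\ge r$. With $k=\lfloor d/r\rfloor$, there is a symmetric map $K:\mathcal Z^k\to\mathcal P_1(\mathbb R^d)$, which is $(\kappa/k)$-Lipschitz in each argument, such that*

$$\mathcal T\mu=\int K(z_1,\dots,z_k)\,d\mu(z_1)\cdots d\mu(z_k)\qquad\text{for all }\mu.\tag{1}$$

*If the outcome norm is strictly convex, the representation holds with $k=1$.*

**Proof.** See Appendix C.1.

The proof moves the atoms of an empirical latent measure one at a time. Only boundedly many independent moves can affect the same outcome point, which makes $\mathcal T$ a polynomial of degree at most $2^d$. We then follow a random outcome as the atoms move, and show that its rate of response to each atom is conserved. An outcome that responds to $q$ atoms sweeps out a set of dimension at least $qr$, so $qr\le d$.

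For Euclidean norms the kernel is a linear factor model with random coefficients.

**Theorem 2 (Euclidean Norms).** *Let $r\ge2$, and let both norms be Euclidean. For every scaled isometry there are a random vector $b$, a random $d\times r$ matrix $B$ and a random $s\ge0$, with $B^\top B=s^2I_r$ and $\mathbb Es=\kappa$, such that*

$$\mathcal T\mu=\operatorname{Law}(b+BZ),\qquad Z\sim\mu\text{ independent of }(b,B).$$

**Proof.** See Appendix C.2.

### 4.2 Counterfactual Error

**Theorem 3 (Upper Bound).** *Let $r\ge2$, and suppose Assumptions 1 and 2 hold. Put $k=\lfloor d/r\rfloor$, or $k=1$ if the outcome norm is strictly convex. For all simplex weights $\lambda$ and all $t_0\le T_0<t$,*

$$\kappa_{t_0}W_1\Big(\sum_j\lambda_j\mu_j,\mu_1\Big)\le\mathcal E_{t_0}\tag{2}$$

*and*

$$\mathcal E_t\le\frac1k\,\frac{\kappa_t}{\kappa_{t_0}}\,\mathcal E_{t_0}+\Big(1-\frac1k\Big)\mathcal S_t.\tag{3}$$

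**Proof.** See Appendix C.3.

**Remark 1.** By (2), observable matching in a single period implies latent convexity. The right side of (3) is determined by observable laws whenever two donors differ. The ratio of their distances gives $\kappa_t/\kappa_{t_0}$, and $\mathcal S_t=(\kappa_t/\kappa_{t_0})\mathcal S_{t_0}$.

## 5 Sharpness

### 5.1 Sorting versus Random Matching

Let $k=\lfloor d/r\rfloor$ and write $\mathbb R^d=(\mathbb R^r)^k\times\mathbb R^{d-kr}$. The *block norm* adds the latent norms of the first $k$ blocks and the $\ell_1$ norm of the remainder. If the latent norm is $\ell_1$, this is the usual $\ell_1$ norm on $\mathbb R^d$.

**Theorem 4 (Lower Bound).** *Let $2\le r\le d$ and $k=\lfloor d/r\rfloor$, and give $\mathbb R^d$ the block norm.*

1. *Some scaled isometry has no representation (1) with fewer than $k$ draws.*
2. *For each $\epsilon\in(0,1)$, there is a two-donor model satisfying Assumptions 1 and 2, observable matching and latent convexity, in which $\mathcal S_t>0$ and*
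$$\frac{\mathcal E_t}{\mathcal S_t}\ge\frac{1-(1-\epsilon)^{k-1}}{k\epsilon}\qquad(t>T_0).$$
*The right side tends to $1-1/k$ as $\epsilon\to0$.*
3. *A second model satisfies the same conditions and has the same observable laws, but its counterfactual is $P_{\lambda,t}$. Any rule based on observable laws therefore has error at least half the distance $\mathcal E_t$ of part 2 in one of the two models.*

**Proof.** See Appendix C.4.

**Corollary 1 (Exact Worst Case).** *Fix $2\le r\le d$, the set $\mathcal Z$ and the latent norm. Over all outcome norms and all models with $\mathcal S_t>0$ that satisfy Assumptions 1 and 2 and observable matching,*

$$\sup\frac{\mathcal E_t}{\mathcal S_t}=1-\frac1{\lfloor d/r\rfloor}\qquad(t>T_0).$$

*In particular, exact recovery holds for every outcome norm if and only if $d<2r$.*

### 5.2 A Single Latent Factor

The condition $r\ge2$ cannot be dropped. On $\mathcal Z=[0,1]$, the flip of Gehér, Titkos and Virosztek (2020) exchanges distribution functions with quantile functions and is a $W_1$ isometry. It swaps $\delta_0$ and $\delta_1$ and sends their equal mixture to $\delta_{1/2}$.

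Take these three measures as the donors and the treated unit. Use the identity before treatment and the flip afterwards. Then $\mathcal E_t=\mathcal S_t=1/2$, so the relative bias is one although $d=r=1$.

## 6 Conclusion

With at least two latent factors ranging over a convex set, scaled isometry in $W_1$ permits interactions among at most $\lfloor d/r\rfloor$ individuals. This fixes the worst-case bias of a perfectly fitting mixture. It also gives the ground norm a role in identification. Under a strictly convex norm, scaled isometry and pre-treatment fit suffice for recovery. Under $\ell_1$ norms with $d\ge2r$, a further restriction is needed.

## References

Abadie, A., Diamond, A. and Hainmueller, J. (2010). Synthetic control methods for comparative case studies. *Journal of the American Statistical Association* 105, 493–505.

Abadie, A. and Gardeazabal, J. (2003). The economic costs of conflict. *American Economic Review* 93, 113–132.

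Balogh, Z. M., Kiss, G., Titkos, T. and Virosztek, D. (2024). Isometric rigidity of the Wasserstein space over the plane with the maximum metric. arXiv:2411.07051.

Balogh, Z. M., Ströher, E., Titkos, T. and Virosztek, D. (2025). Wasserstein rigidity over $\mathbb R^n$ with smooth norms. arXiv:2511.03640.

Cúth, M., Doucha, M. and Titkos, T. (2024). Isometries of Lipschitz-free Banach spaces. arXiv:2402.08266.

Figiel, T. (1968). On nonlinear isometric embeddings of normed linear spaces. *Bulletin de l'Académie Polonaise des Sciences* 16, 185–188.

Gehér, G. P., Titkos, T. and Virosztek, D. (2019). On isometric embeddings of Wasserstein spaces – the discrete case. arXiv:1809.01101.

Gehér, G. P., Titkos, T. and Virosztek, D. (2020). Isometric study of Wasserstein spaces – the real line. arXiv:2002.00859.

Gehér, G. P., Titkos, T. and Virosztek, D. (2022). The isometry group of Wasserstein spaces: the Hilbertian case. arXiv:2102.02037.

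Gunsilius, F. (2023). Distributional synthetic controls. *Econometrica* 91, 1105–1117.

Kloeckner, B. (2010). A geometric study of Wasserstein spaces: Euclidean spaces. arXiv:0804.3505.

Lenze, D. (2026). Rigidity of Wasserstein spaces over Riemannian manifolds. arXiv:2606.21986.

Liu, X. (2026). Recovering counterfactual distributions via Wasserstein GANs. arXiv:2601.17296.

Naor, A. and Schechtman, G. (2007). Planar earthmover is not in $L_1$. *SIAM Journal on Computing* 37, 804–826.

*The metric and convex structures of Wasserstein spaces* (2026). arXiv:2612.35447.

Villani, C. (2009). *Optimal Transport: Old and New*. Springer.

## Appendix A: Polynomial Structure

Until the end of Appendix C.2, $r\ge2$ and $\mathcal T$ is a scaled isometry with factor $\kappa$. For $\mathbf z\in\mathcal Z^n$ put

$$\Phi_n(\mathbf z)=\mathcal T\Big(\frac1n\sum_{i=1}^n\delta_{z_i}\Big).$$

We call $z_i$ the position of *particle* $i$. Moving it to $z_i'$ changes $\Phi_n$ by exactly $(\kappa/n)|z_i-z_i'|$ in $W_1$. Let $\mathcal T^{(n)}\mu=\int\Phi_n\,d\mu^{\otimes n}$. If $\mu$ is finitely supported and $\hat\mu_n$ is the empirical measure of $n$ draws, then

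$$W_1(\mathcal T^{(n)}\mu,\mathcal T\mu)\le\kappa\,\mathbb EW_1(\hat\mu_n,\mu)\to0.\tag{4}$$

Points $y_1,\dots,y_q\ne x$ in $\mathbb R^d$ form a *star at $x$* if $|y_i-y_j|\ge|y_i-x|+|y_j-x|$ for $i\ne j$. Write $y_i-x=a_iu_i$ with $a_i>0$ and $|u_i|=1$. If $a_i\ge a_j$, then

$$a_j|u_i-u_j|\ge|y_i-y_j|-(a_i-a_j)\ge2a_j.$$

The open unit balls around the $u_i$ are thus disjoint and lie in a ball of radius 2. So a star has at most $m:=2^d$ points. For a strictly convex norm, $|u_i-u_j|=2$ forces $u_i=-u_j$, and a star has at most two points.

### A.1 A Preliminary Degree Bound

**Lemma 1.** *For a finite set $S_0\subset\mathcal Z$ and a critic $F$, the function $\mu\mapsto\int F\,d\mathcal T\mu$ is a polynomial in the weights of $\mu\in\mathcal P_1(S_0)$.*

**Proof.** Take $n>m$ and freeze all particles except $m+1$, labelled $1,\dots,m+1$. Give each of these two distinct positions $z_i^0,z_i^1$. The resulting points $\mathbf z^\omega$, $\omega\in\{0,1\}^{m+1}$, are the vertices of a cube. We claim that

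$$M:=\sum_\omega(-1)^{\sum_i\omega_i}\,\Phi_n(\mathbf z^\omega)=0.$$

**Step 1: Common critics.** Put $L_i=|z_i^1-z_i^0|$. Suppose first that the positions of different unfrozen particles are at distance at least $\max_iL_i$. For any signs $\sigma_i$, the function with $f(z_i^1)=-f(z_i^0)=\sigma_iL_i/2$ is 1-Lipschitz. Hence the images of any two opposite vertices are at distance $(\kappa/n)\sum_iL_i$.

Orient each of the $m+1$ directions arbitrarily, and take an optimal critic for the increment of $\Phi_n$ along the corresponding diagonal. Every edge lies on a monotone path between the ends of this diagonal. The norms of the increments along that path add up to the norm of the total increment. The critic is therefore optimal for every oriented edge increment at once.

**Step 2: Separated cubes.** For an edge increment $D$, choose an optimal coupling of $D^+$ and $D^-$. It gives no mass to the diagonal, because $D^+\perp D^-$. Thus $|D|$ is carried by the $\sigma$-compact set $R(D)$ of points $x$ that are paired with some $y\ne x$ in the support of the coupling. For such a pair, all critics optimal for one of $\pm D$ have $F(y)-F(x)=|y-x|$. All critics optimal for the other have $F(y)-F(x)=-|y-x|$.

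Let $R_i$ be the union of the sets $R(D)$ over the edges in direction $i$. Since $M$ is a signed sum of these increments, $|M|$ is carried by each $R_i$, and hence by $\bigcap_iR_i$.

Suppose $x$ lies in this intersection, with partners $y_1,\dots,y_{m+1}$. For $i\ne j$, Step 1 supplies a critic with $F(y_i)-F(x)=|y_i-x|$ and $F(y_j)-F(x)=-|y_j-x|$. The partners then form a star of $m+1$ points, which is impossible. So $M=0$.

**Step 3: General cubes.** Suppose the $2m+2$ positions are distinct points of $\Omega$. Since $r\ge2$, removing a point or a compact simple polygonal arc from a connected open set leaves it connected. We can therefore join each $z_i^0$ to $z_i^1$ by pairwise disjoint polygonal arcs in $\Omega$. Subdividing the arcs finely expresses $M$ as a sum of differences covered by Step 2. Thus $M=0$, and continuity extends this to all positions in $\mathcal Z$.

**Step 4: Conclusion.** Expand $\Phi_n$ in mixed differences about a fixed point of $\mathcal Z^n$. All terms involving more than $m$ particles vanish. Hence $\int F\,d\mathcal T^{(n)}\mu$ is a polynomial of degree at most $m$ in the weights of $\mu$. By (4), so is its pointwise limit. ∎

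### A.2 Extension of Critics

**Lemma 2.** *For every critic $f$ on a finite set $S_0\subset\mathcal Z$, there is a critic $F$ on $\mathbb R^d$ with*

$$\int F\,d\mathcal T\mu=\kappa\int f\,d\mu\qquad\text{for all }\mu\in\mathcal P_1(S_0).$$

**Proof.** The property is preserved by adding constants and taking convex combinations. We may thus assume that $f$ is an extreme point of the polytope of critics vanishing at one fixed point. The graph of pairs with $|f(z')-f(z)|=|z'-z|$ is then connected. Otherwise $f$ could be shifted slightly up or down on one component.

Take a spanning tree. For each edge put $\alpha_e=\delta_{z'}-\delta_z$, oriented so that $f$ increases. Let $\nu_0$ be uniform on $S_0$, and put $\nu_a=\nu_0+\sum_ea_e\alpha_e$ for $0\le a_e\le\epsilon$. For small $\epsilon$ these measures form a subset of the simplex with nonempty relative interior. Let $\nu_*$ be the one with all $a_e=\epsilon$.

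The critic $f$ is optimal for every nonnegative combination of the $\alpha_e$. Therefore

$$W_1(\nu_0,\nu_*)=W_1(\nu_0,\nu_a)+W_1(\nu_a,\nu_*).$$

A critic $F$ that is optimal for $\mathcal T\nu_*-\mathcal T\nu_0$ is consequently optimal for every $\mathcal T\nu_a-\mathcal T\nu_0$. So $\int F\,d\mathcal T\mu-\kappa\int f\,d\mu$ is constant over the $\nu_a$. By Lemma 1 it is constant on the whole simplex. Subtract that constant from $F$. ∎

## Appendix B: Conservation of Speeds

Fix $n\ge1$ and write $\Phi=\Phi_n$. In this appendix we multiply the outcome norm by $n/\kappa$. Moving one particle by a distance $L$ then changes $\Phi$ by $L$, and Lemma 2 gives

$$\int F\,d\Phi(\mathbf z)=\sum_if(z_i)\qquad(\mathbf z\in S_0^n).\tag{5}$$

### B.1 Lifts

In a *move*, one particle travels along a segment of length $L>0$ in $\Omega$ while the others stay fixed. Let $\mathbf z(u)$, $0\le u\le L$, be its parametrization by length. A *lift* of the move is a random process with

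$$X_u\sim\Phi(\mathbf z(u)),\qquad\mathbb E|X_u-X_{u'}|=|u-u'|.$$

Its *speed* is $s=|X_L-X_0|/L$, so $\mathbb Es=1$. Taking expectations in the triangle inequality shows that distances add along a lift, almost surely, on any finite partition. The reversal of a lift is a lift of the reversed move.

Lifts exist. Chain optimal couplings along a dyadic grid, and draw the values at the remaining dyadic times independently from their prescribed laws. As the grid is refined, the joint laws are tight on the countable product, since their marginals are fixed. Any weak limit has $\mathbb E|X_u-X_{u'}|\le|u-u'|$. Equality holds because $|u-u'|$ is the $W_1$ distance between the marginals. Extend to all $u$ by continuity in $L_1$.

A *path* is a finite sequence of consecutive moves. Its *trace* is the union of their segments in $\mathcal Z$. A lift of a path consists of lifts of its moves that agree at the junctions. Such lifts exist by gluing.

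### B.2 A Pathwise Inequality

**Lemma 3.** *Consider a lifted path in which move $e$ takes a particle from $z_e$ to $z_e'$ and has speed $s_e$. Let $f$ be 1-Lipschitz on the trace and affine on each segment $[z_e,z_e']$. Then, almost surely,*

$$\sum_es_e\big(f(z_e')-f(z_e)\big)\le|X_{\rm end}-X_{\rm start}|.$$

**Proof. Step 1: Random rounding.** Split the trace into finitely many segments that meet only at endpoints, so that each move traverses a union of them. Fix $\tau\in(0,1)$ and shrink each about its midpoint by the factor $1-\tau$. The shrunken segments are at mutual distance at least some $\rho>0$.

Divide each shrunken segment into equal cells of length $h\le\tau\rho/4$, with grid points $v_0,v_1,\dots$. For $U$ uniform on $[0,1]$, define

$$f_U(v_j)=2h\left\lfloor\frac{(1-\tau)f(v_j)+jh}{2h}+U\right\rfloor-jh.$$

Successive values differ by $\pm h$. Also $\mathbb E_Uf_U=(1-\tau)f$ and $|f_U-(1-\tau)f|\le2h$. Thus $f_U$ is 1-Lipschitz within each segment. For grid points $v,v'$ on different segments,

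$$|f_U(v)-f_U(v')|\le(1-\tau)|v-v'|+\tau\rho\le|v-v'|.$$

Only finitely many functions $f_U$ occur. Extend each to a critic on the finite set consisting of the grid points and all resting positions of particles. Let $F_U$ be given by (5).

**Step 2: Telescoping.** Fix $U$, and suppose a particle crosses a cell over which $f_U$ changes by $\sigma h$, with $\sigma=\pm1$. Let $X,X'$ be the values of the lift before and after. By (5),

$$\mathbb E[F_U(X')-F_U(X)]=\sigma h=\sigma\,\mathbb E|X'-X|.$$

Since $F_U$ is a critic, $F_U(X')-F_U(X)=\sigma|X'-X|$ almost surely. Let $R_\tau$ be the total distance covered by the lift outside the cells. Summing along the path gives

$$\sum_{\text{cell crossings}}\sigma|X'-X|\le|X_{\rm end}-X_{\rm start}|+R_\tau.$$

Now average over $U$. The mean of $\sigma$ is $1-\tau$ times the slope of $f$ along the current move. All slopes lie in $[-1,1]$, so

$$(1-\tau)\sum_es_e\big(f(z_e')-f(z_e)\big)\le|X_{\rm end}-X_{\rm start}|+2R_\tau.$$

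Finally, $\mathbb ER_\tau$ equals $\tau$ times the length of the path. Let $\tau\to0$. ∎

### B.3 Equal Speeds on Almost Every Translate

Choose a linear functional $\ell$ on $\mathbb R^r$ that is injective on $\mathbb Q^r$. Since $r\ge2$, there is a unit vector $w$ with $\ell(w)=0$.

An *elbow* is a sequence of two or three straight displacements in $\mathbb R^r$. Particle $i$ goes from $a$ to $b$. Then one other particle may go along a segment. Then particle $i$ goes from $b$ to $c$. We require that $\ell(a)<\ell(b)<\ell(c)$ and that no other particle ever touches $V=[a,b]\cup[b,c]$. For an elbow $\pi$, let $\pi+\theta w$ be the elbow with all particles translated by $\theta w$.

**Lemma 4.** *Fix an elbow $\pi$. For almost every $\theta$ such that $\pi+\theta w$ stays in $\Omega^n$, every lift of $\pi+\theta w$ gives the two moves of particle $i$ the same speed almost surely.*

**Proof.** Denote the two speeds by $s,s'$, and suppose the claim fails. By countable subadditivity there are $\delta>0$, a compact interval $I$ and a set $\Theta\subset I$ of outer measure $\gamma>0$ with the following properties.

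- Each $\pi+\theta w$, $\theta\in I$, stays in $\Omega^n$.
- The set $V+Iw$ is at positive distance from all positions of the other particles in these translates.
- For each $\theta\in\Theta$, some lift of $\pi+\theta w$ has $\mathbb P(|s_\theta-s_\theta'|>\delta)>\delta$.

**Step 1: A long path.** Choose inductively $h_q\in(0,1]$ and finite sets $\Theta_q\subset\Theta$ as follows. Take $h_q$ so small that the $h_q$-neighbourhood of all previously chosen points has measure at most $\gamma/2$. Let $\Theta_q$ be a maximal $h_q$-separated subset of the rest of $\Theta$. Then $\#\Theta_q\ge\gamma/(4h_q)$.

Traverse the elbows $\pi+\theta w$ for $\theta\in\Theta_1$, then for $\theta\in\Theta_2$, and so on, alternately forwards and backwards. Between consecutive elbows, shift the particles one at a time parallel to $w$. Glue the lifts chosen above to arbitrary lifts of these connecting moves.

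Let $Y_q$ be the value of the lift after the last elbow of $\Theta_q$. All particle positions remain in a bounded set, so $\sup_q\mathbb E|Y_q|<\infty$.

**Step 2: Test functions.** Let $\varphi$ be affine on both segments of $V$, with $\varphi(b)=1$ and $\varphi(a)=\varphi(c)=0$. Fix $q$ and signs $\sigma_\theta$, $\theta\in\Theta_q$. There is a 2-Lipschitz function $\chi:I\to[-1,1]$ that equals $h_q\sigma_\theta$ on $\Theta_q$ and vanishes on $\Theta_1\cup\dots\cup\Theta_{q-1}$. Put

$$f(v+\theta w)=c_0\,\chi(\theta)\varphi(v)\qquad(v\in V,\ \theta\in I),$$

and put $f=0$ on the positions of the other particles.

The map $(v,\theta)\mapsto v+\theta w$ is bi-Lipschitz, because $\ell$ increases strictly along both segments of $V$ and $\ell(w)=0$. Hence $f$ is 1-Lipschitz for some $c_0>0$ that depends on neither $q$ nor the signs. It vanishes on the connecting moves and on the earlier elbows, and it is affine on every move.

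Apply Lemma 3 between $Y_p$ and $Y_q$ for each of the finitely many choices of signs. Almost surely,

$$|Y_q-Y_p|\ge c_0h_q\sum_{\theta\in\Theta_q}|s_\theta-s_\theta'|\qquad\text{for all }p<q.\tag{6}$$

**Step 3: Contradiction.** The fraction of the terms $|s_\theta-s'_\theta|$ in (6) that exceed $\delta$ has mean greater than $\delta$. It is therefore at least $\delta/2$ with probability at least $\delta/2$. On that event, $Y_q$ is at distance at least $c_0\gamma\delta^2/8$ from every earlier $Y_p$.

For a large fixed $R$, the intersection of this event with $\{|Y_q|\le R\}$ has probability at least $\delta/4$ for every $q$. With positive probability, infinitely many of these intersections occur. This produces an infinite uniformly separated subset of a ball in $\mathbb R^d$, which is impossible. ∎

### B.4 Conserved Speed Functions

There are countably many elbows with rational vertices. Fix a $\theta$ that is exceptional for none of them in Lemma 4, and let $S=(\mathbb Q^r+\theta w)\cap\Omega$. A *configuration* is a point of $S^n$ with distinct coordinates. A move between configurations is *admissible* if its segment contains no other particle.

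**Lemma 5.** *There are Borel functions $s_i(\mathbf z,\cdot)\ge0$, one for each particle $i$ and configuration $\mathbf z$, with the following property. Suppose a lift of an admissible move of particle $j$ goes from $(\mathbf z,X)$ to $(\mathbf z',X')$. Then, almost surely, its speed is $s_j(\mathbf z,X)$, and*

$$s_i(\mathbf z',X')=s_i(\mathbf z,X)\qquad\text{for every }i.$$

**Proof.** Every admissible move of particle $i$ from $\mathbf z$ either increases or decreases $\ell$, and both kinds exist. Take any lift of each kind. Glue the two, conditionally independently, at their common starting value $X\sim\Phi(\mathbf z)$. Reversing the decreasing move gives a lifted elbow, so the two speeds agree almost surely.

Variables that are conditionally independent given $X$ and almost surely equal are a function of $X$. Both lifts were arbitrary, so one function $s_i(\mathbf z,\cdot)$ serves for all of them.

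Conservation for $i=j$ follows by reversing the lift. For $i\ne j$, attach a short increasing move of particle $i$ before the given move and another after it, and lift both. Since $z_i\notin[z_j,z_j']$, the result is an elbow if the attached moves are short enough. Its two speeds are $s_i(\mathbf z,X)$ and $s_i(\mathbf z',X')$, and they agree by the choice of $\theta$. ∎

## Appendix C: Proofs of the Theorems

### C.1 Proof of Theorem 1 (Bounded Degree)

Fix $n$, and keep the notation and the rescaled norm of Appendix B.

**Step 1: Few particles are active.** Fix a configuration $\mathbf z^0$. Take balls $O_i\subset\Omega$ of radius $\rho$ around the $z_i^0$, with $\rho$ so small that the centres are at least $4\rho$ apart. Let $X^0\sim\Phi(\mathbf z^0)$ and $s_i=s_i(\mathbf z^0,X^0)$.

For each $\mathbf z\in\prod_i(O_i\cap S)$, move the particles one at a time straight from $\mathbf z^0$ to $\mathbf z$. Lift these countably many paths, glue them at $X^0$, and call the endpoints $X^{\mathbf z}$. By Lemma 5, every move of particle $i$ has speed $s_i$. We claim that, almost surely, for all $\mathbf z,\mathbf z'$,

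$$|X^{\mathbf z}-X^0|\le\sum_is_i|z_i-z_i^0|,\qquad|X^{\mathbf z'}-X^{\mathbf z}|\ge\sum_is_i|z_i'-z_i|.\tag{7}$$

The first bound is the triangle inequality. For the second, choose linear functionals $\ell_i$ of norm one with $\ell_i(z_i'-z_i)=|z_i'-z_i|$. The function equal to $\ell_i(\,\cdot-z_i^0)$ on $O_i$ is 1-Lipschitz on $\bigcup_iO_i$. Apply Lemma 3 to the path $\mathbf z\to\mathbf z^0\to\mathbf z'$.

Fix a realization for which (7) holds, and let $A=\{i:s_i>0\}$. Varying the particles in $A$ gives, for small $\epsilon$, at least $c\,\epsilon^{-r\#A}$ points $X^{\mathbf z}$ that are $\epsilon$-separated and lie in a fixed ball of $\mathbb R^d$. Comparing volumes yields $r\,\#A\le d$. Since $\mathbb Es_i=1$, the set $A$ is nonempty with positive probability. Hence $d\ge r$.

Next, displace one particle of $A$ at a time by $\pm v$, for a small rational $v\ne0$. By (7), the resulting $2\#A$ points form a star at $X^0$. For a strictly convex outcome norm this gives $\#A\le1$. In both cases of the theorem, therefore, $\#A\le k$ almost surely.

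**Step 2: Decomposition.** For any $\epsilon>0$, two configurations $\mathbf z,\mathbf z'$ can be joined by admissible moves in which particle $i$ travels at most $|z_i-z_i'|+\epsilon$. First nudge the particles off the target positions. Then send each to its target through a point of $S$ near the midpoint, chosen to avoid finitely many lines. By Lemma 5, the law of the speed vector under $\Phi(\mathbf z)$ is thus the same for all configurations.

For $A\subset\{1,\dots,n\}$, let $\Phi_A(\mathbf z)$ be the restriction of $\Phi(\mathbf z)$ to the set of $x$ with $\{i:s_i(\mathbf z,x)>0\}=A$. Its mass does not depend on $\mathbf z$, and it is zero if $\#A>k$. The numbers

$$c_{A,i}=\int s_i(\mathbf z,\cdot)\,d\Phi_A(\mathbf z)$$

do not depend on $\mathbf z$ either. They vanish for $i\notin A$ and satisfy $\sum_Ac_{A,i}=1$.

Lift a joining path, and restrict the lift to the event that its set of positive speeds is $A$. This couples $\Phi_A(\mathbf z)$ with $\Phi_A(\mathbf z')$. Letting $\epsilon\to0$ gives

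$$\|\Phi_A(\mathbf z)-\Phi_A(\mathbf z')\|\le\sum_{i\in A}c_{A,i}|z_i-z_i'|.\tag{8}$$

So $\Phi_A$ depends only on $(z_i)_{i\in A}$. By completeness it extends to $\mathcal Z^A$, with (8) intact, and $\Phi=\sum_{\#A\le k}\Phi_A$ on $\mathcal Z^n$.

**Step 3: The kernel.** For $y\in\mathcal Z^k$ put

$$K_n(y)=\sum_{\#A\le k}\mathbb E_\iota\,\Phi_A\big((y_{\iota(i)})_{i\in A}\big),$$

where $\iota$ is a uniformly random injection of $A$ into $\{1,\dots,k\}$. This is a symmetric probability kernel, and $\int K_n\,d\mu^{\otimes k}=\mathcal T^{(n)}\mu$. By (8), its Lipschitz constant in each argument is at most $\sum_{A,i}c_{A,i}/k=n/k$. In the original outcome norm this constant is $\kappa/k$.

The polarization identity gives

$$K_n(y)=\frac1{k!}\sum_{\emptyset\ne C\subset\{1,\dots,k\}}(-1)^{k-\#C}(\#C)^k\;\mathcal T^{(n)}\Big(\frac1{\#C}\sum_{i\in C}\delta_{y_i}\Big).$$

By (4), $K_n(y)$ is a Cauchy sequence in $W_1$. Its limit $K(y)$ is a symmetric probability kernel with the same Lipschitz bound. Identity (1) follows from (4) for finitely supported $\mu$. Both sides are Lipschitz in $\mu$, so it holds for all $\mu$. ∎

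### C.2 Proof of Theorem 2 (Euclidean Norms)

Repeat Step 1 of C.1 with $n=1$ and a base point $z^0\in S$. Every move is admissible and linear test functions can be used globally, so (7) holds on all of $S$. Return to the original norm, so that the speed $s$ has mean $\kappa$. For $v\in S-z^0$, put $\xi(v)=X^{z^0+v}-X^0$. Then

$$|\xi(v)|=s|v|,\qquad|\xi(v)-\xi(v')|\ge s|v-v'|.$$

It follows that $\langle\xi(v),\xi(v')\rangle\le s^2\langle v,v'\rangle$.

For small rational $\epsilon>0$, the point $-\epsilon v$ lies in $S-z^0$. Taking $v'=-\epsilon v$ gives equality in the Cauchy–Schwarz inequality, so $\xi(-\epsilon v)=-\epsilon\xi(v)$. Replacing $v$ by $-\epsilon v$ now reverses the inner-product inequality. Hence

$$\langle\xi(v),\xi(v')\rangle=s^2\langle v,v'\rangle.$$

So $\xi$ is the restriction of a linear map $B$ with $B^\top B=s^2I_r$.

With $b=X^0-Bz^0$, we have $\mathcal T\delta_z=\operatorname{Law}(b+Bz)$ for $z\in S$, and by continuity for $z\in\mathcal Z$. Theorem 1 with $k=1$ gives $\mathcal T\mu=\int\mathcal T\delta_z\,d\mu(z)$. ∎

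### C.3 Proof of Theorem 3 (Upper Bound)

Let $\bar\mu=\sum_j\lambda_j\mu_j$. If all latent measures are finitely supported, apply Lemma 2 to $\mathcal T_{t_0}$ and an optimal critic for $\mu_1-\bar\mu$. This gives

$$\kappa_{t_0}W_1(\bar\mu,\mu_1)=\int F\,d(P_{1t_0}-P_{\lambda,t_0})\le\mathcal E_{t_0}.$$

Density and continuity give (2) in general.

Let $K$ be the kernel of $\mathcal T_t$, and write $K(\nu_1,\dots,\nu_k)$ for its integral against $\nu_1\otimes\dots\otimes\nu_k$. This expression is affine and $(\kappa_t/k)$-Lipschitz in each $\nu_i$. Consider

$$Q=K(\bar\mu,\mu_1,\dots,\mu_1)=\sum_j\lambda_jK(\mu_j,\mu_1,\dots,\mu_1).$$

Changing the first argument gives

$$W_1(Q,P^N_{1t})\le\frac{\kappa_t}{k}W_1(\bar\mu,\mu_1).$$

Changing the other $k-1$ arguments in each term of the sum gives

$$W_1(Q,P_{\lambda,t})\le\frac{k-1}{k}\,\kappa_t\sum_j\lambda_jW_1(\mu_j,\mu_1)=\Big(1-\frac1k\Big)\mathcal S_t.$$

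Add the two bounds and use (2). ∎

### C.4 Proof of Theorem 4 (Lower Bound)

Set the last $d-kr$ outcome coordinates to zero, and define

$$\mathcal T^{\rm sort}\mu=\operatorname{Law}(Z,\dots,Z)\ \text{ for }Z\sim\mu,\qquad\mathcal T^{\rm match}\mu=\mu^{\otimes k}.$$

Both are scaled isometries with factor $k$. Indeed, any coupling of the images of $\mu$ and $\nu$ pays at least $W_1(\mu,\nu)$ in each block. Identical or independent copies of an optimal coupling attain this bound.

Choose distinct $a,b\in\mathcal Z$ and put $L=|a-b|$. Let

$$\mu_2=\delta_a,\qquad\mu_3=\delta_b,\qquad\mu_1=(1-\epsilon)\delta_a+\epsilon\delta_b,\qquad\lambda=(1-\epsilon,\epsilon).$$

**Part 1.** The measure $\mathcal T^{\rm match}\mu_1$ gives mass $\epsilon^k$ to $(b,\dots,b)$. A representation with fewer than $k$ draws would make this a polynomial in $\epsilon$ of degree less than $k$.

**Part 2.** Use $\mathcal T^{\rm sort}$ for $t\le T_0$ and $\mathcal T^{\rm match}$ afterwards. All the stated conditions hold, and $\mathcal S_t=2kL\epsilon(1-\epsilon)$.

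On $\{a,b\}^k$, let $H$ count the blocks equal to $b$. The function

$$F=L\big(1-|H-1|\big)=L\big(2\cdot\mathbf 1\{H\ge1\}-H\big)$$

is a critic. For $t>T_0$, the mean of $H$ is $k\epsilon$ under both $P^N_{1t}$ and $P_{\lambda,t}$. The probability of $\{H\ge1\}$ is $1-(1-\epsilon)^k$ under the first and $\epsilon$ under the second. Therefore

$$\mathcal E_t\ge2L(1-\epsilon)\big(1-(1-\epsilon)^{k-1}\big).$$

Dividing by $\mathcal S_t$ gives the claim.

**Part 3.** In the second model, use $\mathcal T^{\rm sort}$ in every period, and keep the same outcome law for unit 1 under treatment. The two maps agree on point masses, so all observable laws coincide with those of the first model. The counterfactual is now $P_{\lambda,t}$, at distance $\mathcal E_t$ from the counterfactual of the first model. The triangle inequality completes the proof. ∎
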